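\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Compositional safety synthesis with nearly maximal domain for weakly coupled systems with random disturbance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the loss of compositional safety synthesis with respect to centralized synthesis, for networks of $n$ discrete time nonlinear components on a graph of bounded degree.
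Local controllers are computed for overlapping symbolic subsystems, and the state determines which of them are composed.
Disturbances are adversarial, but their bounds are drawn once, independently, with bounded densities.
We assume that the coupling is weak compared with the size and the spread of these bounds, and that each component can stay safe on its own from a fixed fraction of its symbolic states.
Subsystems of radius $O(\log(n/\varepsilon))$ then recover, in expectation, a fraction $1-\varepsilon$ of the domain of the centralized maximal controller on the same grid.
No stability, monotonicity or convexity is needed.
On lines and rings with a fixed grid, the cost is polynomial in $n/\varepsilon$.
Examples show that every fixed decomposition into small subsystems may recover only a vanishing fraction, that the logarithmic radius is optimal, and that neither the randomness nor the weak coupling can be dropped.
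\end{abstract}

\section{Introduction}
\label{sec intro}

Symbolic control replaces a continuous system by a finite abstraction, solves a game on the abstraction, and refines the solution into a correct controller~\cite{tabuada,reissig}.
For safety, the game has a maximal solution, but the size of the abstraction grows exponentially with the number of components.
Compositional methods avoid this growth by solving small games, each under the assumption that the rest of the system stays safe (see e.g.~\cite{kim,mgw,ghasemi}).

The closest work to ours is that of Meyer, Girard and Witrant~\cite{mgw}, whose subsystems may model common states.
They prove that composing the maximal local controllers gives a safety controller.
They obtain maximality only without overlaps, and only relative to the composed abstraction; the loss with respect to centralized synthesis is measured numerically, by counting the states in the domains.
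Maximality of a fixed composition is also studied in~\cite{liuzamani}.
The domain there is a Cartesian product, which the maximal controlled invariant set of a coupled system need not be.
The bottom-up synthesis of~\cite{saoud} is complete, but ends with a synthesis on the composition of all components.
The completeness result of~\cite{pola} concerns incrementally stable networks and regular languages.
In predictive control, coalitional schemes let the partition into subsystems depend on the state~\cite{fele,baldivieso,vandijk}, and different partitions are known to have different feasible regions~\cite{baldivieso}.
We are not aware of an earlier bound, for general nonlinear components, on the subsystem size needed to recover most of the centralized domain.

In this paper, we strengthen the safety theorem of~\cite{mgw} by such a bound.
We keep a local controller for every connected set of components that fits in a ball of radius $r$, and compose them along a partition that depends on the state.
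Theorem~\ref{th main} states that the expected fraction of the centralized domain that is lost is at most $n\theta^{r+1}$, where $\theta\le 1/2$ does not depend on $n$.
It holds on every graph of bounded degree, provided that the disturbance bounds are independent with bounded densities, that the coupling is weak compared with their size and spread, and that each component can stay safe alone from a fixed fraction of its cells.
Both controllers use the same grid and face the same disturbances, so no robustness margin is given away.
The admissible coupling is very small on general graphs; on a line we obtain a moderate constant.

Several ideas are borrowed.
State dependent partitions come from coalitional control, and absorbing a model error in the disturbance is the device of~\cite{liu}.
Random parameters exclude degenerate instances as in smoothed analysis~\cite{spielman}, and are known to make weakly coupled reward maximization local~\cite{gamarnik}.
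Our proofs adapt the induction of the local lemma~\cite{erdos}, the comparison of pivotal events~\cite{aizenman}, self-avoiding recursions~\cite{weitz}, and the cluster growth used in decoding~\cite{bravyi,delfosse,yoshida}.

Section~\ref{sec preliminaries} describes the systems under study.
Section~\ref{sec abstraction} defines the symbolic subsystems and studies their dependence on the disturbance bounds.
Section~\ref{sec synthesis} contains the controller and the main theorem.
Section~\ref{sec comparison} extends the comparison to concrete controllers and to other specifications, and discusses complexity.
Section~\ref{sec examples} gives two examples with lower bounds on the loss.

\section{Preliminaries}
\label{sec preliminaries}

\subsection{System description}

Let $G$ be an undirected graph on $I=\{1,\dots,n\}$ with degrees at most $\Delta$, where $\Delta\ge2$.
We write $N(i)$ for the set of neighbors of $i$, and $B(i,r)$ for the ball of center $i$ and radius $r\in\N=\{0,1,\dots\}$.
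Component $i$ has state $x_i\in\R^{n_i}$, input $u_i\in\mathcal U_i\subseteq\R^{p_i}$ and dynamics
\begin{equation}
\label{eq system}
x_i(t+1)\in F_i(x(t),u(t))+d_i\B_i ,
\end{equation}
where $F_i$ is a set-valued map with nonempty values, $\B_i$ is the closed unit ball of a norm, and $d_i\ge0$ is a disturbance bound.
The safe set is $\mathcal X=\prod_i\mathcal X_i$ and the input set is $\mathcal U=\prod_i\mathcal U_i$.

Let $\mathcal P_i$ be a finite partition of $\mathcal X_i$ into cells, and let $\mathcal V_i\subseteq\mathcal U_i$ be finite and nonempty.
For $T\subseteq I$, a subscript $T$ denotes a product over $T$ or a projection on $T$, as in $\mathcal P_T$ or $s_T$.
A tuple of cells is identified with their product.
For $s\in\mathcal P_I$ and $u\in\mathcal V_I$, we are given sets $\overline F_i(s,u)$ that contain $F_i(x,u)$ for all $x\in s$.

\begin{assum}
\label{as coupling}
There is $\kappa>0$ with the following property.
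Let $(s,u)$ and $(\tilde s,\tilde u)$ differ only in a component $j\ne i$.
If $j\in N(i)$, then
$$
\overline F_i(\tilde s,\tilde u)\subseteq\overline F_i(s,u)+\kappa\B_i .
$$
Otherwise, $\overline F_i(\tilde s,\tilde u)=\overline F_i(s,u)$.
\end{assum}

The dependence of $\overline F_i$ on $(s_i,u_i)$ is unrestricted.

\begin{assum}
\label{as random}
The bounds $d_1,\dots,d_n$ are independent random variables with values in $[\Delta\kappa,\infty)$ and densities at most $\rho$.
\end{assum}

The vector $d$ is drawn once and is known to the designer.
Safety is always required against all disturbances allowed by (\ref{eq system}).
The expectation $\E$ over $d$ only serves to express that a property holds for most systems in the family.

\subsection{Transition systems and safety controllers}

A transition system $S=(X,U,\delta)$ has states $X$, inputs $U$ and a transition map $\delta:X\times U\to2^X$.
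A map $C:X\to2^U$ is a \emph{safety controller} for a given safe set if its domain $\dom C=\{x\mid C(x)\ne\emptyset\}$ lies in the safe set, and $\emptyset\ne\delta(x,u)\subseteq\dom C$ whenever $u\in C(x)$.
A pointwise union of safety controllers is a safety controller, so there is a \emph{maximal} one.
Its domain is the largest set $W$ of safe states that is \emph{controlled invariant}, meaning that each $x\in W$ has an input $u$ with $\emptyset\neq\delta(x,u)\subseteq W$.
For system (\ref{eq system}) and safe set $\mathcal X$, we denote this domain by $\mathcal K(d)$.

\section{Compositional abstraction}
\label{sec abstraction}

\subsection{System decomposition}

Let $\Sigma_r$ be the family of nonempty connected subsets of $I$ that are contained in some ball of radius $r$.
Let $\Pi_r$ be the set of partitions of $I$ into members of $\Sigma_r$.
We use one subsystem for each member of $\Sigma_r$.
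Thus controlled states and inputs overlap, whereas in~\cite{mgw} each of them is assigned to a single subsystem.

\subsection{Symbolic subsystems}

For $T\subseteq I$, $s_T\in\mathcal P_T$ and $u_T\in\mathcal V_T$, let
\begin{equation}
\label{eq phi}
\Phi_T^d(s_T,u_T)=\bigcup_{(s,u)}\ \prod_{i\in T}\big(\overline F_i(s,u)+d_i\B_i\big),
\end{equation}
where $(s,u)$ ranges over the completions of $(s_T,u_T)$ in $\mathcal P_I\times\mathcal V_I$.
The subsystem $S_T^d$ has states $\mathcal P_T\cup\{Out\}$ and inputs $\mathcal V_T$.
The successors of $(s_T,u_T)$ are the cells that meet $\Phi_T^d(s_T,u_T)$, together with $Out$ if this set is not contained in $\mathcal X_T$.
The state $Out$ has no successor.

Let $C_T^*$ be the maximal safety controller of $S_T^d$ for the safe set $\mathcal P_T$, and let $W_T(d)=\dom C_T^*$.
By convention, $W_\emptyset(d)$ consists of the empty tuple.
When $s$ is fixed, we say that $T$ \emph{wins at $d$} if $s_T\in W_T(d)$, and \emph{loses at $d$} otherwise.

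The system $S_I^d$ is the centralized abstraction.
Let $H$ send $x\in\mathcal X$ to its cell, and any other state to $Out$.
Every concrete successor of $x\in\mathcal X$ under $u\in\mathcal V_I$ lies in $\Phi_I^d(H(x),u)$.
Hence, if $C$ is a safety controller for $S_I^d$, then $C\circ H$ is one for (\ref{eq system}); this is feedback refinement~\cite{reissig}.

\begin{assum}
\label{as alone}
There is $c\in(0,1]$ such that, almost surely, $|W_{\{i\}}(d)|\ge c|\mathcal P_i|$ for all $i\in I$.
\end{assum}

The strength of the coupling will be measured by
\begin{equation}
\label{eq q}
q=\rho\kappa/c .
\end{equation}

\subsection{Composition}

For $D\subseteq I$, let $\one_D$ be the indicator vector of $D$, and let $\kk(D)$ be the vector with entries $\kk_i(D)=\kappa|N(i)\cap D|$.
The next lemma contains all that the main theorem uses about the dynamics.

\begin{lemma}
\label{lem basic}
Under Assumption~\ref{as coupling}, the following hold.
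\begin{itemize}
\item[(a)] $W_T(d)$ depends only on $d_T$, and $W_T(d)\subseteq W_T(d')$ if $0\le d'_T\le d_T$.
\item[(b)] If $T\cap T'=\emptyset$, then $W_T(d)\times W_{T'}(d)\subseteq W_{T\cup T'}(d)$.
\item[(c)] If $D\subseteq T$, $d\ge\kk(D)$ on $T\setminus D$ and $s_T\in W_T(d)$, then $s_{T\setminus D}\in W_{T\setminus D}(d-\kk(D))$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) holds because (\ref{eq phi}) is nonempty, depends only on $d_T$ and grows with $d_T$.
Item (b) follows from
\begin{multline}
\label{eq product}
\Phi^d_{T\cup T'}(s_{T\cup T'},u_{T\cup T'})\\
\subseteq\Phi^d_T(s_T,u_T)\times\Phi^d_{T'}(s_{T'},u_{T'}).
\end{multline}

For (c), put $T'=T\setminus D$ and $d'=d-\kk(D)$.
Let $s_T\in W_T(d)$, $u_T\in C_T^*(s_T)$ and $y\in\Phi^{d'}_{T'}(s_{T'},u_{T'})$.
Let $(\tilde s,\tilde u)$ be a completion that produces $y$ in (\ref{eq phi}).
Replacing its components in $D$ by $(s_D,u_D)$ gives a completion $(s,u)$ of $(s_T,u_T)$.
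We apply Assumption~\ref{as coupling} once for each element of $D$.
Since $\B_i$ is convex, we get for $i\in T'$
$$
y_i\in\overline F_i(\tilde s,\tilde u)+d'_i\B_i\subseteq\overline F_i(s,u)+d_i\B_i .
$$
Thus $y$ is the projection of a point of $\Phi_T^d(s_T,u_T)$, and that point lies in a cell of $W_T(d)$.
The projection of $W_T(d)$ on $T'$ is therefore controlled invariant for $S_{T'}^{d'}$.
\end{proof}

\begin{remark}
\label{rem threshold}
Fix $s$, $T$, $i\in T$, $\gamma\ge0$, and all coordinates of $d_T$ except $d_i$.
By (a), the values of $d_i$ for which $T$ loses at $d$ and wins at $d-\gamma\one_{\{i\}}$ lie in an interval of length $\gamma$.
\end{remark}

\begin{remark}
Whether $\overline F_i(s,u)+d_i\B_i$ meets a given cell, or leaves $\mathcal X_i$, is a threshold condition on $d_i$.
So for each $s$, the events considered below for the symbolic models are finite unions of boxes in $d$, and are measurable.
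\end{remark}

\subsection{Dependence on the disturbance bounds}

By Lemma~\ref{lem basic}(b) and Assumption~\ref{as alone}, we have almost surely, for $A\subseteq T$,
\begin{equation}
\label{eq lower}
|W_T(d)|\ge c^{|A|}\,|\mathcal P_A|\,|W_{T\setminus A}(d)|>0 .
\end{equation}
A small decrease of $d$ may enlarge $W_T(d)$ abruptly, but its effect is limited on average.

\begin{lemma}
\label{lem sensitivity}
Under Assumptions~\ref{as coupling}--\ref{as alone}, let $\e\Delta q\le1$ and $\lambda=\e\rho/c$.
Let $T\subseteq I$, and let $h\ge0$ be a deterministic vector with $h+\kk(T)\le d$ on $T$ almost surely.
Then, with $|h|=\sum_{i\in T}h_i$,
$$
\E\,\frac{|W_T(d-h)|}{|W_T(d)|}\le\e^{\lambda|h|}.
$$
\end{lemma}

\begin{proof}
We use induction on $|T|$, the empty case being trivial.
Fix $i\in T$ and put $T'=T\setminus\{i\}$.
Let $g$ equal $h$ on the indices smaller than $i$, and zero elsewhere.
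Consider
$$
V_i=W_T(d-g-h_i\one_{\{i\}})\setminus W_T(d-g).
$$
If $s_T\in V_i$, then $s_{T'}\in W_{T'}(d-g-\kk(\{i\}))$ by Lemma~\ref{lem basic}(c), and this set does not depend on $d_i$.
Given $s_T$ and $d_{T'}$, the event $s_T\in V_i$ has probability at most $\rho h_i$ by Remark~\ref{rem threshold}.
We use (\ref{eq lower}) with $A=\{i\}$ and integrate over $d_i$ first:
$$
\E\frac{|V_i|}{|W_T(d)|}\le\frac{\rho h_i}{c}\,
\E\frac{|W_{T'}(d-g-\kk(\{i\}))|}{|W_{T'}(d)|}.
$$
The induction hypothesis applies, since $g+\kk(\{i\})+\kk(T')\le h+\kk(T)$.
As $\lambda\Delta\kappa\le1$, the right side is at most
$$
\frac{\rho h_i}{c}\,\e^{\lambda|g|+1}=\lambda h_i\e^{\lambda|g|}\le\e^{\lambda(|g|+h_i)}-\e^{\lambda|g|}.
$$
These bounds add up to $\e^{\lambda|h|}-1$, and $\sum_i|V_i|=|W_T(d-h)|-|W_T(d)|$.
\end{proof}

Let $\Q$ be the law of $(d,s)$ obtained by drawing $d$, and then drawing $s$ uniformly in $W_I(d)$.
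This set may be an exponentially small part of $\mathcal P_I$, and the $d_i$ need not be independent given $s$.
The following notion replaces independence.

\begin{defn}[Thin set]
Let $A\subseteq I$.
A set $\Omega\subseteq\R^A$ is $\gamma$-thin if the coordinates of its points can be read one at a time in such a way that the values already read determine both the next index and an interval of length $\gamma$ containing the next value.
\end{defn}

If $\Omega$ is a $\gamma$-thin Borel set, then $d_A\in\Omega$ with probability at most $(\rho\gamma)^{|A|}$.
Indeed, the first coordinate lies in a fixed interval and every section is $\gamma$-thin, so the claim follows by induction from Fubini's theorem.

\begin{lemma}
\label{lem thin}
Under Assumptions~\ref{as coupling}--\ref{as alone}, let $\e\Delta q\le1$ and $A\subseteq I$.
Let $\mathcal E$ be a Borel set of pairs $(d,s)$ with $s\in W_I(d)$.
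If $\{d_A\mid(d,s)\in\mathcal E\}$ is $\gamma$-thin for all $s$ and $d_{I\setminus A}$, then
$\Q(\mathcal E)\le(\e\rho\gamma/c)^{|A|}$.
\end{lemma}

\begin{proof}
We have $\Q(\mathcal E)=\E\big[|\{s\mid(d,s)\in\mathcal E\}|/|W_I(d)|\big]$.
By Lemma~\ref{lem basic}(c), only states with $s_{I\setminus A}\in W_{I\setminus A}(d-\kk(A))$ are counted.
Using (\ref{eq lower}) and integrating over $d_A$ first gives
$$
\Q(\mathcal E)\le\Big(\frac{\rho\gamma}{c}\Big)^{|A|}\,
\E\frac{|W_{I\setminus A}(d-\kk(A))|}{|W_{I\setminus A}(d)|}.
$$
The entries of $\kk(A)+\kk(I\setminus A)$ are at most $\Delta\kappa$.
So Lemma~\ref{lem sensitivity} bounds the expectation by $\e^{\lambda\Delta\kappa|A|}\le\e^{|A|}$.
\end{proof}

\section{Compositional safety synthesis}
\label{sec synthesis}

Define $C_r(Out)=\emptyset$ and, for $s\in\mathcal P_I$,
\begin{equation}
\label{eq controller}
C_r(s)=\bigcup_{\mathcal T\in\Pi_r}\ \prod_{T\in\mathcal T}C_T^*(s_T).
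\end{equation}

\begin{prop}
\label{prop safe}
For every $d\ge0$, $C_r$ is a safety controller for $S_I^d$ and the safe set $\mathcal P_I$, and
\begin{equation}
\label{eq domain}
\dom C_r=\bigcup_{\mathcal T\in\Pi_r}\ \prod_{T\in\mathcal T}W_T(d)\subseteq W_I(d).
\end{equation}
\end{prop}

\begin{proof}
By (\ref{eq product}), each partition gives a safety controller with domain $\prod_{T\in\mathcal T}W_T(d)$, as in~\cite{mgw}.
Their union is $C_r$.
\end{proof}

Safety thus needs none of the three assumptions.
Our aim is to bound from below the recovered fraction
$$
\Lambda_r(d)=|\dom C_r|\,/\,|W_I(d)| .
$$

\subsection{Choice of the partition}
\label{sub procedure}

In this subsection and the next, Assumption~\ref{as coupling} holds, $d_i\ge\Delta\kappa$ for all $i$, and $s\in W_I(d)$.
Winning and losing are understood at $d$ unless stated otherwise.
Define
$$
a_0=3,\qquad w_\ell=\lfloor a_\ell/3\rfloor,\qquad a_{\ell+1}=a_\ell+w_\ell ,
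$$
so that $w_\ell\ge1$ and $3w_\ell\le a_\ell\le5w_\ell$.

We build sets $Z_0\subseteq Z_1\subseteq\cdots$ of vertices.
The connected components of $Z_\ell$ are called the \emph{regions of stage $\ell$}.
\begin{itemize}
\item $Z_0$ is the set of \emph{critical} vertices, those $i$ for which $\{i\}$ loses.
\item If all regions of stage $\ell$ win, the procedure stops.
\item Otherwise, $Z_{\ell+1}$ consists of $Z_\ell$ and of the vertices joined to a losing region by a path with at most $w_\ell$ vertices outside $Z_\ell$, endpoints included.
\end{itemize}
By Lemma~\ref{lem basic}(c), a set with no neighbor outside itself wins.
So $Z_\ell$ grows strictly until the procedure stops.
The final regions and the remaining singletons partition $I$ into connected winning sets.
Hence $s\in\dom C_r$ if all final regions belong to $\Sigma_r$.

A region $R$ of stage $\ell+1$ is \emph{new} if it contains a losing region of stage $\ell$.
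Otherwise it is an unchanged winning region.
The \emph{blocks} of a new region $R$ are the regions of stage $\ell$ inside $R$ and the singletons of $R\setminus Z_\ell$.
The latter are called \emph{fresh}.
Fresh blocks win, and of two adjacent blocks at least one is fresh.

The next lemma describes a region that has grown, has met no other losing region, and still loses.

\begin{lemma}
\label{lem trail}
Let $R$ be a losing region of stage $\ell+1$ with exactly one losing block.
There is a sequence of distinct blocks $D_1,\dots,D_m$, called the trail of $R$, such that:
\begin{itemize}
\item[(a)] consecutive blocks are adjacent, $D_m$ is the losing block, and $D_1$ is adjacent to $D_0=I\setminus R$;
\item[(b)] at least $w_\ell$ of these blocks are fresh;
\item[(c)] for $1\le t\le m$, the set $T_t=R\setminus(D_1\cup\dots\cup D_{t-1})$ loses at $d-h^t$, and wins once $\kk(D_{t-1})$ is also subtracted on $D_t$.
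The vectors $h^t$ are determined by the blocks of $R$ and the trail.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h^0=0$.
We maintain the property that $T_t$ loses at $d-h^{t-1}$ and wins at $d-h^{t-1}-\kk(D_{t-1})$.
For $t=1$, it holds because $R$ loses, and by Lemma~\ref{lem basic}(c) applied to $I$.

Starting from $d-h^{t-1}$, subtract $\kk(D_{t-1})$ on one block of $T_t$ after another, in the order of their least vertices.
Let $D_t$ be the first block after which $T_t$ wins, and let $d-h^t$ be the vector reached just before.
This gives (c).
Since $\kk(D_{t-1})$ cannot vanish on $D_t$, the sets $D_{t-1}$ and $D_t$ are adjacent.

If $D_t$ is the losing block, we stop.
Otherwise $D_t$ wins at $d$, hence at $d-h^t$.
Then $T_{t+1}$ loses at $d-h^t$ by Lemma~\ref{lem basic}(b), and wins at $d-h^t-\kk(D_t)$ by Lemma~\ref{lem basic}(c).
The sets $D_0,D_1,\dots$ are disjoint, so no coordinate is lowered by more than $\Delta\kappa$ in total, and all bounds stay nonnegative.
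Each step removes a block, so the losing block is eventually chosen.

Finally, let $j\in D_0$ be adjacent to $D_1$.
Then $j\notin Z_{\ell+1}$, because $R$ is a connected component of $Z_{\ell+1}$.
Following the trail gives a path from $j$ to $D_m$ whose only vertices outside $Z_\ell$ are $j$ and the fresh blocks of the trail.
There must be more than $w_\ell$ such vertices, which proves (b).
\end{proof}

\subsection{Witnesses}

A vertex $i$ is a \emph{pivot} of a trail if $\{i\}$ is one of its fresh blocks, say $D_t$.
We label it with the pair formed by its least neighbor in $D_{t-1}$ and its least neighbor in $D_{t+1}$.
A vertex is fresh at most once, so it is a pivot of at most one trail.
Critical vertices are never pivots, and receive the label $0$.
Each vertex thus has at most $\Delta^2+1$ possible labels.

\begin{defn}[Witness]
A witness for $(d,s)$ is a labeled set of vertices formed by some critical vertices and by all the pivots of some trails.
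\end{defn}

We first show that a given large labeled set is rarely a witness.

\begin{lemma}
\label{lem witness}
Under Assumptions~\ref{as coupling}--\ref{as alone}, let $\e\Delta q\le1$.
For every labeled set $A\subseteq I$,
$$
\Q(A\text{ is a witness})\le(\e\Delta q)^{|A|}.
$$
\end{lemma}

\begin{proof}
Fix $s$ and $d_{I\setminus A}$.
Consider the vectors $d_A$ for which $s\in W_I(d)$ and $A$ is a witness.
By Lemma~\ref{lem thin}, it suffices to show that they form a $\Delta\kappa$-thin set.

Read first the coordinates with label $0$.
For such a vertex $i$, the set $\{i\}$ loses at $d$ and wins at $d-\kk(I\setminus\{i\})$.
Remark~\ref{rem threshold} gives the required interval.
The other vertices of $A$ are not critical, so $Z_0$ and $d_{Z_0}$ are now known.

Suppose that $Z_\ell$ and $d_{Z_\ell}$ are known.
They determine the losing regions of stage $\ell$.
If there are none, all of $A$ has been read.
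Otherwise they determine $Z_{\ell+1}$ and the blocks of all new regions.
Take in turn each new region $R$ that meets $A\setminus Z_\ell$.
Since $A$ is a witness, $R$ has a trail, and its set of pivots is $(A\cap R)\setminus Z_\ell$.
Of any two consecutive blocks of the trail, one is a pivot, whose label identifies the other and gives their order.
So the trail is known, and with it all $T_t$ and $h^t$.

Read the pivots of this trail from last to first.
When $D_t=\{i\}$ is reached, all coordinates of $d_{T_t}$ other than $d_i$ are known, because $T_t$ contains no earlier pivot of the trail.
Lemma~\ref{lem trail}(c) and Remark~\ref{rem threshold} confine $d_i$ to a known interval of length $\Delta\kappa$.
After all these regions have been treated, $d_{Z_{\ell+1}}$ is known.
\end{proof}

Next we show that distant vertices of a region are connected by a set in which a witness has positive density.

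\begin{lemma}
\label{lem tree}
Let $R$ be a region of stage $\ell$, and consider a list of $p\ge1$ vertices of $R$, with repetitions allowed.
If $R$ wins, assume $p\ge2$.
Then there are a connected set $Y\subseteq R$ containing the list and a witness $A\subseteq Y$ such that
$$
|Y|-10|A|\le
\begin{cases}
a_\ell(p-4)&\text{if $R$ loses,}\\
a_\ell(p-2)&\text{if $R$ wins.}
\end{cases}
$$
\end{lemma}

\begin{proof}
For $\ell=0$, take $Y=A=R$; then $|Y|-10|A|\le-9\le3(p-4)$.
Assume the result at stage $\ell$, and write $a=a_\ell$ and $w=w_\ell$.
For an unchanged winning region, the result persists because $a_{\ell+1}\ge a$.
Let $R$ be a new region of stage $\ell+1$ with $\nu\ge1$ losing blocks.
Put $\chi=1$ if $\nu=1$ and $R$ loses, so that $R$ has a trail, and put $\chi=0$ otherwise.

The adjacency graph of the blocks of $R$ is connected.
In it, every block is joined to a losing block by a path with at most $w$ fresh blocks.
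For fresh blocks this follows from the definition of $Z_{\ell+1}$, and every other winning block is adjacent to a fresh one.
Assign such a losing block to every block, assigning each losing block to itself.
Two adjacent blocks with different assignments give a connection between two losing blocks that uses at most $2w$ fresh blocks.
By connectedness, $\nu-1$ of these connections suffice to join all losing blocks.
Join the block of each list entry to a losing block, and add the trail if $\chi=1$.
The resulting connected subgraph has at most $w(2\nu-2+p)$ fresh blocks that are not pivots.

Take a spanning tree of this subgraph, containing the edges of the trail if $\chi=1$.
Place one token on the block of each list entry, one on each losing block, and one on $D_1$ if $\chi=1$.
Repeatedly delete leaves without a token.
The trail survives, since both of its ends have tokens.
For each remaining block $D$, let $p_D$ be its degree plus its number of tokens.
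Then $p_D\ge2$, including when the tree is a single block, and
\begin{equation}
\label{eq tokens}
\sum_D(p_D-2)=p+\nu+\chi-2 .
\end{equation}

Represent each edge of the tree by an edge of $G$.
In each block $D$ of the tree that is not fresh, list the endpoints of these edges and the original entries that lie in $D$.
Add an arbitrary vertex of $D$ if $\chi=1$ and $D=D_1$.
This list has length $p_D$ if $D$ wins, and $p_D-1$ if $D$ loses.
The induction hypothesis gives sets $Y_D$ and $A_D$.
The quantity $|Y_D|-10|A_D|$ is at most $a(p_D-2)$ in the first case, and at most $a(p_D-2)-3a$ in the second.

Let $Y$ be the union of the sets $Y_D$ and of the fresh blocks of the tree.
It is connected and contains the original list.
Let $A$ be the union of the sets $A_D$ and, if $\chi=1$, of the pivots of the trail.
It is a witness.
If $\chi=1$, the trail has at least $w$ pivots, and each contributes $-9$ to $|Y|-10|A|$.
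With (\ref{eq tokens}), we obtain
\begin{align*}
|Y|-10|A|&\le a(p+\nu+\chi-2)-3a\nu\\
&\quad+w(2\nu-2+p)-9w\chi\\
&=(a+w)p-4a\\
&\quad-2(\nu-1)(a-w)-\chi(9w-a).
\end{align*}
Recall that $3w\le a\le5w$.
If $\nu\ge2$ or $\chi=1$, the last line is at most $-4w$, so the total is at most $a_{\ell+1}(p-4)$.
In the remaining case $R$ wins, and the total is $(a+w)p-4a\le a_{\ell+1}(p-2)$.
\end{proof}

\subsection{Size of the domain}

The two previous lemmas combine into the main result of the paper.

\begin{thm}
\label{th main}
Under Assumptions~\ref{as coupling}--\ref{as alone}, let $q$ be given by (\ref{eq q}) and suppose that
$$
\theta=7\Delta(\Delta^3q)^{1/10}\le1/2 .
$$
Then, for all $r\in\N$, the safety controller $C_r$ satisfies
\begin{align}
\label{eq main1}
\E\,[1-\Lambda_r]&\le n\,\theta^{r+1},\\
\label{eq main2}
\E\Big[\frac1n\ln\frac1{\Lambda_r}\Big]&\le\theta^{r+1}\ln\frac{\e}{c\,\theta^{r+1}} .
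\end{align}
\end{thm}

\begin{proof}
Let $J=J(d,s)$ be the union of the final regions that do not belong to $\Sigma_r$.
If $i\in J$, the final region of $i$ wins and contains a vertex $j\notin B(i,r)$.
Apply Lemma~\ref{lem tree} to the list $(i,j)$.
It gives a connected set $Y\ni i$ of size $y\ge r+2$, and a witness $A\subseteq Y$ with $|A|\ge y/10$.

A breadth-first search from $i$ describes $Y$ by telling which $y-1$ of at most $\Delta y$ inspections of a neighbor add a vertex.
So there are at most $\binom{\Delta y}{y-1}\le(\e\Delta)^y$ choices of $Y$.
Each has $2^y$ subsets $A$, and each subset has at most $(2\Delta^2)^{|A|}$ labelings.
The hypothesis implies $2\e\Delta^3q<1$, so Lemma~\ref{lem witness} applies.
Since $(2\e)^{11/10}<7$,
\begin{align}
\Q(i\in J)&\le\sum_{y\ge r+2}(2\e\Delta)^y(2\e\Delta^3q)^{y/10}\nonumber\\
&\le\sum_{y\ge r+2}\theta^y\le\theta^{r+1}.
\label{eq tail}
\end{align}
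If $J=\emptyset$, then $s\in\dom C_r$.
Hence $\E[1-\Lambda_r]\le\Q(J\ne\emptyset)$, and (\ref{eq main1}) follows.

For (\ref{eq main2}), fix $d$, let $s$ be uniform in $W_I(d)$, and let $t_i(d)$ be the probability that $i\in J$.
If $J(d,s)=J_0$, then replacing $s_{J_0}$ by any element of $\prod_{i\in J_0}W_{\{i\}}(d)$ gives a state of $\dom C_r$.
So at most $c^{-|J_0|}|\dom C_r|$ states satisfy $J(d,s)=J_0$.
Let $\mathcal H$ denote Shannon entropy.
It is subadditive, and an event of probability $t$ has entropy at most $t\ln(\e/t)$.
Therefore
\begin{align*}
\ln|W_I(d)|&=\mathcal H(J)+\mathcal H(s\mid J)\\
&\le\ln|\dom C_r|+\sum_{i\in I}t_i\ln\frac{\e}{c\,t_i}.
\end{align*}
The function $t\mapsto t\ln(\e/(ct))$ is concave and increasing on $[0,1]$, and $\E t_i\le\theta^{r+1}$ by (\ref{eq tail}).
Jensen's inequality completes the proof.
\end{proof}

By (\ref{eq main1}) and Markov's inequality, $\Lambda_r(d)\ge1-\varepsilon$ with probability at least $1-\varepsilon'$ as soon as
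$$
r+1\ge\frac{\ln(n/(\varepsilon\varepsilon'))}{\ln(1/\theta)} .
$$
Bound (\ref{eq main2}) is useful when $r$ is fixed and $n$ is large: the logarithmic loss per component decays exponentially in $r$, uniformly in $n$.
The grid enters both bounds only through $\kappa$ and $c$.

\begin{remark}
The union of $C_r\circ H$ with any concrete controller obtained by the method of~\cite{mgw} is a safety controller.
The two methods can therefore be combined without losing the guarantees of either.
\end{remark}

\subsection{Particular case: components on a line}

The condition on $q$ in Theorem~\ref{th main} does not depend on $n$, but is numerically very restrictive.
On a line, a direct argument does much better.

\begin{prop}
\label{prop line}
Under Assumptions~\ref{as coupling}--\ref{as alone}, let $G$ be the line with edges $\{i,i+1\}$, let $\Delta=2$ and let $q\le1/22$.
Then $\E[1-\Lambda_r]\le3n(11q)^{r+1}$ for all $r\in\N$.
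\end{prop}

\begin{proof}
Let $s\in W_I(d)$.
Starting from $I$, split a winning interval into two winning intervals for as long as possible.
If $s\notin\dom C_r$, we are left with a winning interval $[i,i+m]$ that cannot be split and has $m\ge2r+1$.
At each of its $m$ cuts, one side loses.
So the same side loses at some $\nu=\lceil m/2\rceil$ cuts.
There are at most $2\binom m\nu\le2^m$ choices of this side and these cuts.

Fix the interval and such a choice, say with the left side.
For each chosen cut $(j,j+1)$, the set $[i,j]$ loses at $d$.
It wins at $d-\kappa\one_{\{j\}}$, by Lemma~\ref{lem basic}(c) applied to $[i,i+m]$.
Reading these coordinates $d_j$ from left to right shows that the event is $\kappa$-thin in them.
By Lemma~\ref{lem thin}, its probability under $\Q$ is at most $(\e q)^\nu$.
The right side is symmetric.
Summing over $i$ and over $m\in\{2\nu-1,2\nu\}$ gives
$$
\E[1-\Lambda_r]\le\frac{3n}2\sum_{\nu\ge r+1}(4\e q)^\nu\le3n(11q)^{r+1}.
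$$
\end{proof}

\section{Comparisons}
\label{sec comparison}

\subsection{Concrete controllers}

We now compare $C_r\circ H$ with the maximal controller of the concrete system.
Here $\vol$ denotes Lebesgue outer measure.

\begin{assum}
\label{as grid}
There are $L,\eta>0$ such that:
\begin{itemize}
\item the cells of each $\mathcal P_i$ are measurable, of equal positive volume and of diameter at most $\eta$, and each point of $\mathcal U_i$ is within $\eta$ of a point of $\mathcal V_i$;
\item on $\mathcal X\times\mathcal U$, $F_i(\tilde x,\tilde u)\subseteq F_i(x,u)+L\eta\B_i$ whenever $\|\tilde x_j-x_j\|\le\eta$ and $\|\tilde u_j-u_j\|\le\eta$ for all $j$;
\item $\overline F_i(s,u)=F_i(\hat s,u)+L\eta\B_i$, where $\hat s_j$ is a fixed point of the cell $s_j$;
\item $d_i\ge\Delta\kappa+2L\eta$ almost surely, for all $i$.
\end{itemize}
\end{assum}

With this choice of $\overline F_i$, Assumption~\ref{as coupling} holds on every grid if the maps $F_i$ have the same property on $\mathcal X\times\mathcal U$.

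\begin{corollary}
\label{cor concrete}
Under Assumptions~\ref{as coupling}--\ref{as grid}, let $\theta\le1/2$ and $\varepsilon\in(0,1)$.
Then
$$
\vol(\dom(C_r\circ H))\ge(1-\varepsilon)\vol(\mathcal K(d))
$$
outside an event of probability at most $n(\theta^{r+1}+2\e\rho L\eta/c)/\varepsilon$.
On a line with $q\le1/22$, the condition on $\theta$ can be dropped if $\theta^{r+1}$ is replaced by $3(11q)^{r+1}$.
\end{corollary}

\begin{proof}
Let $h=2L\eta\one_I$, and let the cell $s$ contain a point $x\in\mathcal K(d)$.
Choose $u\in\mathcal U$ that keeps all successors of $x$ in $\mathcal K(d)$, and $v\in\mathcal V_I$ within $\eta$ of $u$ in each component.
Then
$$
\Phi_I^{d-h}(s,v)\subseteq\prod_i\big(F_i(x,u)+d_i\B_i\big)\subseteq\mathcal K(d).
$$
So the cells that meet $\mathcal K(d)$ form a controlled invariant set of $S_I^{d-h}$.
The ratio of the two volumes is thus at least $\Lambda_r/\mu$, where $\mu=|W_I(d-h)|/|W_I(d)|\ge1$.
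We have $0\le1-\Lambda_r/\mu\le(1-\Lambda_r)+\ln\mu$.
Lemma~\ref{lem sensitivity} and Jensen's inequality give $\E\ln\mu\le2\lambda nL\eta$.
We conclude by Markov's inequality, with (\ref{eq main1}) or Proposition~\ref{prop line}.
\end{proof}

\subsection{Other specifications}

The comparison with centralized synthesis extends to richer local specifications, a direction proposed in~\cite{mgw}.
For each $i$, let $\varphi_i$ be any set of infinite sequences over $\mathcal P_i$.
For instance, it may express safety together with a reachability or temporal logic requirement on component $i$.
Let $W_T^\varphi(d)$ be the set of initial states from which some strategy with memory for $S_T^d$ avoids $Out$ and enforces $\varphi_i$ for all $i\in T$.

\begin{corollary}
Replace $W_T$ by $W_T^\varphi$ in Assumption~\ref{as alone}, in (\ref{eq domain}) and in the definition of $\Lambda_r$.
Then Theorem~\ref{th main} and Proposition~\ref{prop line} remain true.
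From each state of the union in (\ref{eq domain}), local strategies for the members of one partition in $\Pi_r$ jointly enforce all $\varphi_i$.
\end{corollary}

\begin{proof}
It suffices to check Lemma~\ref{lem basic} for $W_T^\varphi$.
Decreasing $d$ removes transitions and leaves a successor for every safe state and input, which gives (a).
By (\ref{eq product}), winning strategies of disjoint subsystems can be run in parallel.
This gives (b) and the last claim.
For (c), the strategy of $T\setminus D$ stores a history of $S_T^d$ that follows a winning strategy and projects on the observed history.
It applies the projection of the input prescribed for that history.
By the proof of Lemma~\ref{lem basic}(c), each observed successor is the projection of a successor in $S_T^d$, so the stored history can always be extended.
\end{proof}

\subsection{Complexity}

Suppose that $|\mathcal P_i|,|\mathcal V_i|\le M$, with $M\ge2$.
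Suppose also that we know which cells each set $\overline F_i(s,u)+d_i\B_i$ meets, and whether it leaves $\mathcal X_i$.
Let $v(r)=\max_i|B(i,r)|$.
There are at most $n2^{v(r)}$ subsystems.
Each involves at most $v(r+1)$ components, counting its neighbors.
A safety game is solved in time polynomial in its size, so all local safety controllers are obtained in
$$
n\,M^{O(v(r+1))}
$$
operations.
For fixed $r$, this is linear in $n$.

Now fix $M$, $\Delta$ and $\theta$, and take $r=\lceil\ln(n/\varepsilon)/\ln(1/\theta)\rceil$, so that the expected loss is at most $\varepsilon$.
The cost is polynomial in $n/\varepsilon$ on lines, rings and strips of fixed width.
It is quasi-polynomial on lattices of fixed dimension.
On arbitrary graphs it is $n\exp(O((n/\varepsilon)^\alpha))$, where $\alpha=\ln\Delta/\ln(1/\theta)$ tends to zero with $q$.
The centralized abstraction, in contrast, has up to $M^n$ safe states.

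The union (\ref{eq controller}) need not be enumerated.
One runs the procedure of Section~\ref{sub procedure} on the initial state, and rejects if a region leaves $\Sigma_r$ or a losing region cannot grow.
Any two tested sets are nested or disjoint, so there are fewer than $2n$ distinct table look-ups.
The proof of (\ref{eq main1}) bounds the expected fraction of $W_I(d)$ that is rejected.
The partition found can be kept forever, with no communication between its members.

\section{Analytical illustration}
\label{sec examples}

In both examples, $G$ is a line.
A control strategy has \emph{range $r$} if each initial input $u_i(0)$ is a measurable function of the states $x_j(0)$ with $|j-i|\le r$.
It may depend on all of $d$, and its later inputs are unrestricted.

\medskip
{\bf Case 1:} fixed decompositions and small radii.

Let $\mathcal X_i=[-2,2]$, $\mathcal U_i=\mathcal V_i=\{-1,1\}$, $\kappa\le1/88$ and
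$$
x_i^+\in f(x_i)+\tfrac\kappa2u_iu_{i+1}+[-d_i,d_i],
$$
where $f(x)=2\,\mathrm{sgn}(x)\max(|x|-1,0)$ and $u_{n+1}=1$.
Let the $d_i$ be independent and uniform on $[1/4,3/4]$.
Use a uniform grid of step $\eta\le1/32$, with $1/\eta$ an integer, and define $\overline F_i$ as in Assumption~\ref{as grid} with $L=2$.
The cells between $-1$ and $1$ form an invariant set whatever the inputs.
So Assumptions~\ref{as coupling}--\ref{as grid} hold with $\rho=2$, $c=1/2$ and $q=4\kappa\le1/22$.
By Corollary~\ref{cor concrete}, a fine grid and a radius $\ln n/\ln(1/(44\kappa))+O(1)$ recover any prescribed fraction less than one of $\mathcal K(d)$, with any prescribed probability less than one.

\begin{prop}
\label{prop lower}
In this example, let $d\in[1/4,3/4]^n$ be arbitrary.
\begin{itemize}
\item[(a)] A controller built as in~\cite{mgw} from $m$ subsystems, with any overlaps and any grid, recovers at most the fraction $(1-\kappa/4)^{m-1}$ of the volume of $\mathcal K(d)$.
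\item[(b)] The controller $C_r\circ H$, and any strategy of range $r$, recover at most the fraction
$$
\big(1-\tfrac12(\kappa/4)^{2r+2}\big)^{\lfloor n/(4r+3)\rfloor}.
$$
\end{itemize}
\end{prop}

\begin{proof}
Let $\beta_i=2-d_i+\kappa/2$.
The products $u_iu_{i+1}$ can be chosen freely, and giving them the sign opposite to $x_i$ keeps $\prod_i[-\beta_i,\beta_i]$ invariant.
If $|x_i|>\beta_i$, the disturbance can at least double $|x_i|-\beta_i$ at each step.
Hence $\mathcal K(d)=\prod_i[-\beta_i,\beta_i]$.

Call $x_i$ \emph{sensitive} if $2-d_i<|x_i|\le\beta_i$.
For $x$ uniform in $\mathcal K(d)$, these events are independent, and each has probability at least $\kappa/4$.
If $x_i$ is sensitive and $u_iu_{i+1}=\mathrm{sgn}(x_i)$, then some successor has $|x_i^+|>\beta_i$.

(a) In~\cite{mgw}, the inputs are partitioned into $m$ nonempty sets, and each subsystem treats the inputs of the others as arbitrary.
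For at least $m-1$ indices $i<n$, the inputs $u_i$ and $u_{i+1}$ lie in different sets.
Take such an $i$, and $x\in\mathcal K(d)$ with $x_i$ sensitive.
Any input of the subsystem that controls $x_i$ has a completion with $u_iu_{i+1}=\mathrm{sgn}(x_i)$.
The disturbance can then drive $x_i$ out of $\mathcal X_i$.
Meanwhile, with zero disturbance, every other $x_j$ stays in $[-\beta_j,\beta_j]$ whatever the inputs.
This trajectory gives a run of the subsystem that ends in its unsafe state.
So $x$ is not in the domain, and (a) follows.

(b) Consider $4r+3$ consecutive indices with center $j$, and put $j^\pm=j\pm(r+1)$.
With probability at least $(\kappa/4)^{2r+2}$, all $x_i$ with $j^-\le i<j^+$ are sensitive.
By the argument for (a), a partition into winning sets must then put $j^-,\dots,j^+$ in one member.
This is impossible in $\Pi_r$.
For a strategy of range $r$, safety requires
$$
u_{j^-}(0)\,u_{j^+}(0)=\prod_{j^-\le i<j^+}(-\mathrm{sgn}(x_i)).
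$$
Changing the sign of $x_j$ changes only the right side.
So the equality fails with conditional probability $1/2$.
These failures depend only on the states in the window, and there are $\lfloor n/(4r+3)\rfloor$ disjoint windows.
\end{proof}

By (a), a fixed decomposition whose subsystems have $o(n)$ inputs recovers a vanishing fraction of $\mathcal K(d)$.
By (b), recovering one half requires $r\ge(1-o(1))\ln n/(2\ln(4/\kappa))$ as $n\to\infty$.
The logarithmic radius is therefore optimal up to a constant factor.

\medskip
{\bf Case 2:} exceptional bounds and stronger coupling.

Let $\kappa\le1/4$ and $\mathcal U_i=\mathcal V_i=\{-1,0,1\}$.
Let $\mathcal X_i$ consist of the cells $s^-=[-8,-4]$, $s^0=[-2,2]$ and $s^+=[4,8]$.
Put $\tau(s^-)=-1$ and $\tau(s^0)=\tau(s^+)=1$.
Let $F_i=\overline F_i$ be constant on cells, with the following values:
\begin{itemize}
\item if $u_i=0$, it is $\{0\}$ when $s_i=s^0$, and $\{3\}$ otherwise;
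\item if $u_i\ne0$, it is $[-1,1]$ when $i=n$ or $u_{i+1}=\tau(s_i)u_i$, and $[-1-\kappa,1+\kappa]$ otherwise.
\end{itemize}
Assumption~\ref{as coupling} holds.
If all $d_i\le1$, then $s^0\in W_{\{i\}}(d)$ and $W_I(d)=\mathcal P_I$, so we can take $c=1/3$.

Now let $d\in(1-\kappa,1]^n$ and $n\ge2r+3$.
If $s_1\ne s^0$, safety forces $u_1\ne0$, and then $u_{i+1}=\tau(s_i)u_i$ for all $i<n$.
No interval $[1,j]$ with $j<n$ can guarantee this alone, so $\Lambda_r(d)\le1/3$.
Moreover, $u_1u_n$ must equal $\prod_{i<n}\tau(s_i)$.
Under a strategy of range $r$, neither $u_1(0)$ nor $u_n(0)$ depends on $x_{r+2}$.
Such a strategy therefore fails on at least a fraction $\frac23\cdot\frac13=\frac29$ of $\mathcal X$.

Two conclusions follow.
Firstly, let the $d_i$ be uniform on $[1/2,1]$ and let $\kappa$ be small.
Then Theorem~\ref{th main} applies, yet the vectors in $(1-\kappa,1]^n$ need a radius linear in $n$.
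So the theorem cannot hold for every $d$.
Secondly, let the $d_i$ be uniform on $(1-\kappa,1]$.
Then Assumptions~\ref{as coupling}--\ref{as alone} hold with $q=3$, and the conclusion fails.
So a bound on $q$ is necessary, and on a line the largest admissible value lies between $1/22$ and $3$.

\section{Conclusion}

We have shown that composing local safety controllers along a state dependent partition, with subsystems of logarithmic radius, recovers almost all of the centralized domain.
This holds for most disturbance bounds, in weakly coupled networks of bounded degree whose components can stay safe alone from a fixed fraction of their cells.
Fixed decompositions into small subsystems cannot give such a guarantee, and the order of the radius cannot be reduced.

The result compares domains, not sets of enabled inputs.
It does not cover strongly coupled systems in which single components cannot stay safe, such as the building studied in~\cite{mgw}.
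Treating such systems, and obtaining a moderate constant on general graphs, remain open.

\begin{thebibliography}{99}

\bibitem{aizenman}
M.~Aizenman and G.~Grimmett.
Strict monotonicity for critical points in percolation and ferromagnetic models.
{\em J. Stat. Phys.}, 63, 1991.

\bibitem{baldivieso}
P.~R. Baldivieso-Monasterios and P.~A. Trodden.
Coalitional predictive control: consensus-based coalition forming with robust regulation.
arXiv:2001.10240.

\bibitem{bravyi}
S.~Bravyi and J.~Haah.
Quantum self-correction in the 3D cubic code model.
{\em Phys. Rev. Lett.}, 111, 2013.

\bibitem{delfosse}
N.~Delfosse and N.~H. Nickerson.
Almost-linear time decoding algorithm for topological codes.
{\em Quantum}, 5, 2021.

\bibitem{erdos}
P.~Erd\H{o}s and L.~Lov\'asz.
Problems and results on 3-chromatic hypergraphs and some related questions.
In {\em Infinite and Finite Sets}, 1975.

\bibitem{fele}
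F.~Fele, J.~M. Maestre, and E.~F. Camacho.
Coalitional control: cooperative game theory and control.
{\em IEEE Control Syst. Mag.}, 37(1), 2017.

\bibitem{gamarnik}
D.~Gamarnik, D.~Goldberg, and T.~Weber.
Correlation decay in random decision networks.
arXiv:0912.0338.

\bibitem{ghasemi}
K.~Ghasemi, S.~Sadraddini, and C.~Belta.
Compositional synthesis via a convex parameterization of assume-guarantee contracts.
arXiv:2002.06494.

\bibitem{kim}
E.~S. Kim, M.~Arcak, and S.~A. Seshia.
Compositional controller synthesis for vehicular traffic networks.
In {\em IEEE Conf. on Decision and Control}, 2015.

\bibitem{liu}
J.~Liu.
Robust abstractions for control synthesis: completeness via robustness for linear-time properties.
In {\em Hybrid Systems: Computation and Control}, 2017.

\bibitem{liuzamani}
S.~Liu and M.~Zamani.
Compositional synthesis of almost maximally permissible safety controllers.
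arXiv:2109.11977.

\bibitem{mgw}
P.-J. Meyer, A.~Girard, and E.~Witrant.
Compositional abstraction and safety synthesis using overlapping symbolic models.
{\em IEEE Trans. Autom. Control}, 63(6):1835--1841, 2018. arXiv:1704.07124.

\bibitem{pola}
G.~Pola, P.~Pepe, and M.~D. Di~Benedetto.
Decentralized supervisory control of networks of nonlinear control systems.
arXiv:1606.04647.

\bibitem{reissig}
G.~Reissig, A.~Weber, and M.~Rungger.
Feedback refinement relations for the synthesis of symbolic controllers.
{\em IEEE Trans. Autom. Control}, 62(4), 2017.

\bibitem{saoud}
A.~Saoud, P.~Jagtap, M.~Zamani, and A.~Girard.
Compositional abstraction-based synthesis for interconnected systems: an approximate composition approach.
arXiv:2002.02014.

\bibitem{spielman}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.
{\em J. ACM}, 51(3), 2004.

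\bibitem{tabuada}
P.~Tabuada.
{\em Verification and Control of Hybrid Systems: A Symbolic Approach}.
Springer, 2009.

\bibitem{vandijk}
S.~van Dijk, W.~P. M.~H. Heemels, and P.~Chanfreut Palacio.
Online adaptive clustering in robust distributed model predictive control.
arXiv:2611.13923.

\bibitem{weitz}
D.~Weitz.
Counting independent sets up to the tree threshold.
In {\em ACM Symp. on Theory of Computing}, 2006.

\bibitem{yoshida}
S.~Yoshida, E.~Lake, and H.~Yamasaki.
Proof of a finite threshold for the union-find decoder.
arXiv:2602.20238.

\end{thebibliography}

\end{document}
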